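# Minimax Dirichlet Mixtures for Memoryless Sources over Alphabets of Every Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Dirichlet mixtures are the standard sequential substitute for the normalized maximum likelihood (NML) distribution. Jääsaari, Leppä-aho, Silander and Roos showed that $\mathrm{Dir}(1/3,\ldots,1/3)$ has the least worst-case regret among symmetric Dirichlet priors when the alphabet size $m$ exceeds roughly $5n/2$, where $n$ is the sample size. We remove both restrictions and determine the minimax prior among all Dirichlet priors for all $n,m\ge2$. Its hyperparameter is $1/3$ if and only if $\sum_{i<n}4i/(m+3i)\le\lfloor n/2\rfloor$, which places the threshold at $m=(2.1394\ldots)\,n+O(1)$. The value $1/3$ is the first of infinitely many plateaus, whose heights are algebraic numbers increasing to $1/2$. For large $n$, no hyperprior improves on the optimal mixture if $m\ge\theta\log^2n$ with $\theta>1/(2\pi^2-8)$, and this constant is sharp. We also determine the excess regret over NML up to absolute constant factors for all $n\ge4$ and $m\ge2$.

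**Keywords:** minimax regret, Dirichlet prior, hyperprior, normalized maximum likelihood, large alphabet, universal coding

## 1. Introduction

Suppose that symbols $x_1,\ldots,x_n$ from $\{1,\ldots,m\}$ are revealed one at a time, and that a forecaster announces a distribution for each symbol before seeing it. The forecasts multiply to a distribution $q$ on sequences $x^n$. The total log loss is $-\log q(x^n)$, which is also the ideal length of the corresponding code. Let $n_j$ be the count of symbol $j$. The loss in excess of the best memoryless source is

$$\operatorname{regret}(q,x^n)=\sum_{j=1}^m n_j\log\frac{n_j}{n}-\log q(x^n).$$

Logarithms are natural, and $0^0=1$. By Shtarkov (1987), the least possible worst-case regret is $\log C_n^m$, where $C_n^m=\sum_{x^n}\prod_j(n_j/n)^{n_j}$. It is attained by the normalized maximum likelihood (NML) distribution.

Simpler forecasts are often preferred to those of NML. The best known is the rule that predicts in proportion to the current counts plus a constant $\alpha$, which is the Bayes mixture with prior $\mathrm{Dir}(\alpha,\ldots,\alpha)$. For fixed $m$ and large $n$, good choices of $\alpha$ lie near $1/2$ (Krichevsky and Trofimov, 1981; Xie and Barron, 2000; Watanabe and Roos, 2015).

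For growing alphabets, the NML regret was analyzed by Orlitsky and Santhanam (2004) and Szpankowski and Weinberger (2012). Codes for this setting use Poissonization (Yang and Barron, 2017), data-dependent pseudo-counts (Hutter, 2013) or layered priors (Feder et al., 2026).

The closest work to ours is that of Jääsaari et al. (2018). They proved that $\alpha=1/3$ is exactly minimax among symmetric Dirichlet priors if $n>2$ and

$$m>\frac52n+\frac4{n-2}+\frac32 .$$

They observed numerically that the true threshold for $m/n$ tends to a value between $2.1$ and $2.2$. For general $n$ and $m$, they placed the optimum in $(0,1]$ and gave a fast numerical search for it. They also asked for tight comparisons between mixture regret and NML regret.

Our main theorem (Theorem 7) gives the exact minimax Dirichlet prior for every $n,m\ge2$, without assuming symmetry. It includes a necessary and sufficient condition for the optimality of $1/3$. Building on it, we describe the optimal hyperparameter as a function of $n/m$ (Theorem 9) and determine the excess regret over NML (Theorem 10). We also extend the optimality to arbitrary hyperpriors on $\alpha$, down to alphabets of size of order $\log^2n$ (Theorem 11).

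Section 2 proves the main theorem. Section 3 studies the optimal mixture and gives numerical values, and Section 4 discusses the results. Appendix A contains the proof of Theorem 11.

## 2. Main result

Throughout, $n,m\ge2$, $L=\min\{n,m\}$ and $(a)_k=a(a+1)\cdots(a+k-1)$. Constants in $O(\cdot)$ are absolute unless stated otherwise. The mixture with prior $\mathrm{Dir}(\alpha_1,\ldots,\alpha_m)$ gives $x^n$ the probability

$$\frac{\prod_{j=1}^m(\alpha_j)_{n_j}}{(\alpha_1+\cdots+\alpha_m)_n}. \tag{1}$$

When all $\alpha_j$ equal $\alpha$, we denote the mixture by $p_{B,\alpha}$ and its worst-case regret by $R(\alpha)$. With $f_\alpha(k)=k\log k-\log(\alpha)_k$, we have

$$\operatorname{regret}(p_{B,\alpha},x^n)=\sum_{j=1}^m f_\alpha(n_j)+\log(m\alpha)_n-n\log n. \tag{2}$$

A *hyperprior* is a probability measure $H$ on $(0,\infty)$, which may depend on $n$ and $m$. It defines the hierarchical mixture $p_H=\int p_{B,\alpha}\,dH(\alpha)$ (Good, 1965).

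We first reduce the problem to symmetric priors (Lemma 1). We then identify the worst-case sequences for every $\alpha$ (Lemmas 2–4) and treat the value $1/3$ (Lemmas 5 and 6).

**Lemma 1** *If $\alpha_1,\ldots,\alpha_m$ have mean $\alpha$ and are not all equal, then the mixture (1) has worst-case regret greater than $R(\alpha)$.*

**Proof** Take a worst-case sequence for $p_{B,\alpha}$ and average the logarithm of (1) over its $m!$ relabelings. The average is

$$\sum_j\frac1m\sum_i\log(\alpha_i)_{n_j}-\log(m\alpha)_n .$$

Since $a\mapsto\log(a)_k$ is strictly concave for $k\ge1$, this is less than $\log p_{B,\alpha}(x^n)$. Relabeling preserves the maximized likelihood, so some relabeling has regret greater than $R(\alpha)$. ■

The increments of $f_\alpha$ can be expressed through the identric mean of $x$ and $x+1$,

$$I(x)=\exp\int_0^1\log(x+u)\,du=\frac{(x+1)^{x+1}}{e\,x^x},\qquad x\ge0.$$

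Indeed, $f_\alpha(k+1)-f_\alpha(k)=g_\alpha(k)$, where $g_\alpha(x)=1+\log\bigl(I(x)/(x+\alpha)\bigr)$. For $x>0$, let $Z=1/(x+U)$ with $U$ uniform on $[0,1]$, and let $\nu=\mathbb EZ$. Differentiation gives

$$\frac{I'}I=\nu,\qquad \frac{I''}I=\nu^2-\mathbb EZ^2<0,\qquad \frac{I'''}I=\mathbb E\bigl[(Z-\nu)^2(2Z+\nu)\bigr]>0. \tag{3}$$

Call a sequence *balanced* if its nonzero counts differ by at most one. The reduction to balanced sequences is due to Watanabe and Roos (2015, Lemma 5). We include a short proof of the form we need.

**Lemma 2** *For every $\alpha>0$, every worst-case sequence for $p_{B,\alpha}$ is balanced.*

**Proof** Suppose a worst-case sequence has counts $a\ge1$ and $b\ge a+2$. Moving one occurrence between these two symbols, in either direction, cannot increase (2). Hence

$$g_\alpha(a)\le g_\alpha(b-1),\qquad g_\alpha(a-1)\ge g_\alpha(b).$$

Put $s=(a+b-1)/2$. For $0<t\le s$, cross-multiplication shows that $g_\alpha(s-t)-g_\alpha(s+t)$ has the sign of

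$$W(t)=I(s-t)+I(s+t)-\frac{s+\alpha}{t}\int_0^t\bigl[I'(s-u)+I'(s+u)\bigr]du .$$

By (3), $I$ is strictly concave and $I'$ is convex, so $W$ is strictly decreasing. But for $t=(b-a-1)/2$ the two inequalities above say that $W(t)\le0\le W(t+1)$, a contradiction. ■

To compare the regret per occurrence of the counts $k$ and $k+1$, define for $k\ge1$

$$b_k(\alpha)=kf_\alpha(k+1)-(k+1)f_\alpha(k)=k(k+1)\log\Bigl(1+\frac1k\Bigr)+\sum_{i=0}^{k-1}\log\frac{\alpha+i}{\alpha+k}.$$

Jääsaari et al. (2018) found the tie $b_1(1/3)=0$, and their search algorithm uses the sign of $b_k$. We need the positions of all the ties.

**Lemma 3** *The function $b_k$ is strictly increasing on $(0,\infty)$. Its unique zero $a_k$ is the positive root of*

$$(\alpha+k)^k=(1+1/k)^{k(k+1)}(\alpha)_k .$$

*We have $\frac13=a_1<a_2<\cdots<\frac12$, and for $k\ge2$,*

$$a_k=\frac12-\frac{\log2}{2\log k}+O\Bigl(\frac1{\log^2k}\Bigr).$$

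**Proof** The formula for $b_k$ shows that it increases strictly from $-\infty$ to a positive limit. We also have

$$b_k(\alpha)=\sum_{i<k}\bigl[g_\alpha(k)-g_\alpha(i)\bigr],\qquad b_{k+1}(\alpha)-b_k(\alpha)=(k+1)\bigl[g_\alpha(k+1)-g_\alpha(k)\bigr].$$

Let $\alpha=a_k$. By the first identity, $g_\alpha(i)\ge g_\alpha(k)$ for some $i<k$. The strictly concave function $I(x)-(x+\alpha)I(k)/(k+\alpha)$ is then nonnegative at $i$ and zero at $k$, so it is negative at $k+1$. Thus $g_\alpha(k+1)<g_\alpha(k)$. The second identity gives $b_{k+1}(a_k)<0$, and therefore $a_{k+1}>a_k$.

Jensen's inequality gives $g_{1/2}'(x)=\nu-1/(x+\frac12)>0$. Hence $b_k(1/2)>0$ and $a_k<1/2$.

Finally, Stirling's formula gives, uniformly for $0\le\delta\le1/6$,

$$b_k(\tfrac12-\delta)=\delta-\delta\log k+\log\frac{\sqrt{2\pi}}{\Gamma(\frac12-\delta)}+O(1/k)=\frac{\log2}2-\delta\log k+O(\delta+1/k).$$

Setting this to zero yields the expansion. ■

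For $1\le\ell\le L$, let $R_\ell(\alpha)$ be the regret of $p_{B,\alpha}$ on a balanced sequence with $\ell$ distinct symbols. By Lemma 2, $R=\max_\ell R_\ell$. We call $\ell$ *active* at $\alpha$ if $R_\ell(\alpha)=R(\alpha)$. Evaluating the regret on the cyclic sequence $1,2,\ldots,\ell,1,2,\ldots$ gives

$$R_\ell'(\alpha)=\sum_{i=0}^{n-1}\left(\frac1{\alpha+i/m}-\frac1{\alpha+\lfloor i/\ell\rfloor}\right). \tag{4}$$

Termwise comparison shows that

$$R_1'>R_2'>\cdots>R_L',\qquad R_1'>0>R_L'. \tag{5}$$

Extend $f_\alpha$ linearly between consecutive integers, and put $\phi_\alpha(x)=f_\alpha(x)/x$ for $x\ge1$. Then

$$R_\ell(\alpha)=n\phi_\alpha(n/\ell)+\log(m\alpha)_n-n\log n,\qquad \phi_\alpha'(x)=\frac{b_k(\alpha)}{x^2}\quad(k<x<k+1). \tag{6}$$

By Lemma 3, if $a_{k-1}<\alpha<a_k$, then $\phi_\alpha$ increases strictly up to $k$ and decreases strictly afterwards. The function $\phi_{a_k}$ increases strictly up to $k$, is constant on $[k,k+1]$, and then decreases strictly.

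**Lemma 4** *For $1\le\ell<L$, the equation $R_\ell(\alpha)=R_{\ell+1}(\alpha)$ has a unique positive solution $\beta_\ell$, and*

$$a_{\lfloor n/(\ell+1)\rfloor}\le\beta_\ell\le a_{\lceil n/\ell\rceil-1}.$$

*In particular, $\frac12>\beta_1\ge\cdots\ge\beta_{L-1}\ge\frac13$. With $\beta_0=\infty$ and $\beta_L=0$, an index $\ell$ is active at $\alpha$ if and only if $\beta_\ell\le\alpha\le\beta_{\ell-1}$.*

**Proof** The difference $R_\ell-R_{\ell+1}$ is strictly increasing by (5). By (6), it is a positive linear combination of the $b_k$ with $\lfloor n/(\ell+1)\rfloor\le k\le\lceil n/\ell\rceil-1$. Lemma 3 now gives the existence of $\beta_\ell$ and its bounds. The ordering follows from $\lceil n/\ell\rceil-1\le\lfloor n/\ell\rfloor$. The last claim follows from this ordering, because $R_j(\alpha)-R_{j+1}(\alpha)$ has the sign of $\alpha-\beta_j$. ■

The active indices thus form an interval $\ell_-\le\ell\le\ell_+$. By (5), the right derivative of $R$ is $R'_{\ell_-}$ and its left derivative is $R'_{\ell_+}$.

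We next consider the condition

$$\mu:=\sum_{i=1}^{n-1}\frac{4i}{m+3i}\le\Bigl\lfloor\frac n2\Bigr\rfloor . \tag{7}$$

**Lemma 5** *If (7) holds, then $\max_{x^n}\operatorname{regret}(p_H,x^n)\ge R(1/3)$ for every hyperprior $H$. For $n\ge3$, equality holds only for the point mass at $1/3$.*

**Proof** If $m<n$, then $m+3i\le4(n-1)$ for $1\le i<n$, strictly for $i=1$, and so $\mu>n/2$. Hence (7) implies $m\ge n$, and the numbers $t_i=4i/(m+3i)$, $1\le i<n$, lie in $(0,1)$.

For $0\le d\le\lfloor n/2\rfloor$, let $y_d$ be a sequence in which $d$ symbols occur twice and $n-2d$ symbols occur once. By (6), each $y_d$ is a worst-case sequence at $\alpha=1/3$. With $z=(1+1/\alpha)/4$, formula (1) gives

$$\frac{p_{B,\alpha}(y_d)}{p_{B,1/3}(y_d)}=\frac{z^d}{\prod_{i=1}^{n-1}(1-t_i+t_iz)}. \tag{8}$$

Now take $d=\lfloor\mu\rfloor$ and $w=\mu-d$. We claim that

$$\prod_{i=1}^{n-1}(1-t_i+t_iz)\ge(1-w)z^d+wz^{d+1}.$$

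This is an extremal property of Bernoulli sums of the kind studied by Hoeffding (1956). To prove it, view the logarithm of the left side as a function on the polytope $\{t\in[0,1]^{n-1}:\sum_it_i=\mu\}$. It is concave, and strictly so for $z\ne1$. A vertex has at most one fractional coordinate, so equality holds at every vertex. This proves the claim. For $n\ge3$ our point is not a vertex, so the inequality is strict unless $z=1$.

Combining the claim with (8) and integrating gives

$$(1-w)\frac{p_H(y_d)}{p_{B,1/3}(y_d)}+w\,\frac{p_H(y_{d+1})}{p_{B,1/3}(y_{d+1})}\le1,$$

where the second term is omitted if $w=0$. By (7), the sequences involved exist. One of them therefore has regret at least $R(1/3)$ under $p_H$. The inequality is strict if $n\ge3$ and $H$ is not the point mass at $1/3$. ■

Let $c=2.1394\ldots$ be the positive solution of $c\log(1+3/c)=15/8$.

**Lemma 6** *Condition (7) holds whenever $m\ge cn+2$. It is equivalent to $m\ge m_0(n)$ for a real number $m_0(n)=cn+d_n+O(1/n)$, where $d_n=-2.99\ldots$ for even $n$ and $d_n=0.85\ldots$ for odd $n$.*

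**Proof** As a function of real $m>0$, the sum $\mu$ decreases strictly from $\frac43(n-1)$ to $0$. Let $m_0(n)$ be the point where it equals $\lfloor n/2\rfloor$. The function

$$G(t)=\int_0^1\frac{4v}{t+3v}\,dv=\frac43-\frac{4t}9\log\Bigl(1+\frac3t\Bigr)$$

is convex and decreasing, and $G(c)=1/2$. The trapezoidal rule for the concave function $v\mapsto4v/(m+3v)$ on $[0,n]$ gives

$$\mu=nG(m/n)-\frac2{3+m/n}-E,\qquad 0\le E\le\frac1{2m}.$$

For $m=cn+d$ with $d$ bounded, this equals $n/2+dG'(c)-2/(3+c)+O(1/n)$. The expansion of $m_0(n)$ follows, with

$$d_n=\frac1{|G'(c)|}\Bigl(\frac n2-\Bigl\lfloor\frac n2\Bigr\rfloor-\frac2{3+c}\Bigr).$$

If $n\ge3$ and $m=cn+2$, then $m/n<3$, and so

$$\mu\le\frac n2+2G'(3)-\frac13=\frac n2-\frac89\Bigl(\log2-\frac12\Bigr)-\frac13<\frac{n-1}2.$$

For $n=2$, condition (7) holds for every $m\ge2$. ■

The last ingredient is the unimodality theorem of Levin and Reeds (1977), which Jääsaari et al. (2018) used to show that $R$ is unimodal. For $n,m\ge2$ and any fixed $x^n$, it provides $\gamma\in[0,\infty]$ such that $\alpha\mapsto p_{B,\alpha}(x^n)$ increases strictly on $(0,\gamma)$ and decreases strictly on $(\gamma,\infty)$. Let $\gamma_\ell$ be this point for a balanced sequence with $\ell$ distinct symbols. When it is positive and finite, it is the point where (4) changes sign. By (5),

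$$0=\gamma_1\le\gamma_2\le\cdots\le\gamma_L=\infty .$$

**Theorem 7** *Let $n,m\ge2$.*

*(a) Exactly one Dirichlet prior minimizes the worst-case regret. It is $\mathrm{Dir}(\alpha^*,\ldots,\alpha^*)$, where*

$$\alpha^*=\operatorname{median}(\beta_1,\ldots,\beta_{L-1},\gamma_1,\ldots,\gamma_L)\in\Bigl[\frac13,\frac12\Bigr).$$

*The function $R$ decreases strictly on $(0,\alpha^*]$ and increases strictly on $[\alpha^*,\infty)$.*

*(b) We have $\alpha^*=1/3$ if and only if*

$$\sum_{i=1}^{n-1}\frac{4i}{m+3i}\le\Bigl\lfloor\frac n2\Bigr\rfloor ,$$

*and in particular whenever $m\ge2.14\,n+2$. In this case no hyperprior gives a smaller worst-case regret.*

**Proof** (a) By Lemma 1 it suffices to minimize $R$. Let $\alpha$ differ from all the $2L-1$ listed numbers. By Lemma 4, the only active index near $\alpha$ is $\ell=1+\#\{1\le j<L:\beta_j>\alpha\}$. So $R$ is strictly decreasing near $\alpha$ if $\gamma_\ell>\alpha$, and strictly increasing otherwise.

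The inequality $\gamma_\ell>\alpha$ holds exactly when at least $L-\ell+1$ of the $\gamma_j$ exceed $\alpha$. Equivalently, at least $L$ of the listed numbers exceed $\alpha$, which means that $\alpha$ is below their median. Continuity of $R$ now gives the monotonicity claim and the formula. By (5) and Lemma 4, $R$ decreases below $\beta_{L-1}$ and increases above $\beta_1$. Hence $\frac13\le\beta_{L-1}\le\alpha^*\le\beta_1<\frac12$.

(b) In view of Lemmas 5 and 6, only necessity remains. Suppose $\alpha^*=1/3$. By (6), the least active index at $1/3$ is $\ell_-=\min\{L,\lceil n/2\rceil\}$. Optimality requires $R'_{\ell_-}(1/3)\ge0$. Since $R_L'<0$, we must have $\ell_-=\lceil n/2\rceil$, which corresponds to the sequence $y_{\lfloor n/2\rfloor}$. Identity (8) holds whenever the sequence exists, and differentiating it gives

$$R'_{\ell_-}(1/3)=\tfrac94\bigl(\lfloor n/2\rfloor-\mu\bigr).$$

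Thus (7) holds. ■

## 3. Properties of the optimal mixture

We now study how $\alpha^*=\alpha^*(n,m)$ and its regret depend on $\rho=n/m$, and when a hyperprior can improve on it. We write $\psi$ for the digamma function.

### 3.1. Asymptotic behavior

For $x\ge1$ and $\rho>0$, define

$$\sigma_x(\alpha)=\frac1x\int_0^x\frac{du}{\alpha+\lfloor u\rfloor},\qquad \tau_\rho(\alpha)=\frac1\rho\int_0^\rho\frac{du}{\alpha+u}=\frac1\rho\log\Bigl(1+\frac\rho\alpha\Bigr).$$

Both decrease strictly in the subscript, and $\tau_x<\sigma_x$. Comparing the sums in (4) with integrals gives

$$0\le R_\ell'(\alpha)-n\bigl[\tau_\rho(\alpha)-\sigma_{n/\ell}(\alpha)\bigr]\le1/\alpha. \tag{9}$$

**Lemma 8** *Let $0<\alpha\le1/2$ and $y=1+\rho/\alpha$. If $\tau_\rho(\alpha)\le\sigma_x(\alpha)$, then $x\le y/\chi(y)$, where*

$$\chi(y)=\frac{y\log y}{(y-1)(1+\frac12\log y)}>1.$$

**Proof** The inequality $\chi(y)>1$ is the standard bound $\log y>2(y-1)/(y+1)$. For integers $k\ge1$,

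$$\alpha k\,\sigma_k(\alpha)\le\sum_{i=0}^{k-1}\frac1{2i+1}\le1+\frac12\log k .$$

The function $x\sigma_x$ is linear between integers and the logarithm is concave, so the bound extends to real $x\ge1$. Therefore

$$\chi(y)\,\frac{1+\frac12\log y}{y}=\alpha\tau_\rho(\alpha)\le\frac{1+\frac12\log x}{x}.$$

The right side decreases in $x\ge1$, so $x<y$. Replacing $\log x$ by $\log y$ on the right proves the claim. ■

Let $\ell^*$ be the least index with $R'_{\ell^*}(\alpha^*)\le0$. At $\alpha^*$ we have $R'_{\ell_+}\le0\le R'_{\ell_-}$. By (5), it follows that $\ell^*\ge2$, that $\ell^*$ is active, and that $\ell^*-1$ is also active if $R'_{\ell^*}(\alpha^*)<0$. From (9) and Lemma 8 we get, with $y=1+\rho/\alpha^*$,

$$\frac n{\ell^*}\le\frac y{\chi(y)}\le1+3\rho. \tag{10}$$

For $k\ge2$ and $\frac13\le\alpha\le\frac12$, let $r_k(\alpha)$ be the unique $\rho>0$ with $\tau_\rho(\alpha)=\sigma_k(\alpha)$. Put $r_1=0$. Then $r_k<r_{k+1}$, and $r_k<k$ because $\tau_k<\sigma_k$. For $k\ge2$ and $\rho=r_k(\alpha)$, Lemma 8 gives $k<y$. Hence $r_k>(k-1)/3$ and

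$$\frac\partial{\partial\alpha}\bigl(\tau_\rho-\sigma_k\bigr)\ge\frac1{\alpha^2}\Bigl(\frac1k-\frac1y\Bigr)>0.$$

By implicit differentiation, $r_k$ is strictly increasing in $\alpha$ for $k\ge2$. Consequently

$$0=r_1(a_1)<r_2(a_1)<r_2(a_2)<r_3(a_2)<r_3(a_3)<\cdots\to\infty .$$

We can therefore define a continuous staircase, rising from $1/3$ towards $1/2$, by

$$A(\rho)=\begin{cases}a_k,& r_k(a_k)\le\rho\le r_{k+1}(a_k),\quad k\ge1,\\[2pt] r_k^{-1}(\rho),& r_k(a_{k-1})\le\rho\le r_k(a_k),\quad k\ge2.\end{cases}$$

**Theorem 9** *(a) Uniformly over all $n,m\ge2$ with $\rho\ge2$,*

$$\alpha^*=\frac12-\frac{\log2}{2\log\rho}+O\Bigl(\frac1{\log^2\rho}\Bigr).$$

*(b) As $n\to\infty$, we have $\sup_{m\ge2}|\alpha^*(n,m)-A(n/m)|\to0$.*

*(c) If $n\to\infty$ and $n/m\to\rho_0\in\bigl(r_k(a_k),r_{k+1}(a_k)\bigr)$, then $\alpha^*=a_k$ exactly for all large $n$.*

**Proof** (a) By Lemma 4, $a_{\lfloor\rho\rfloor}\le\beta_{m-1}\le\alpha^*\le\beta_{\ell^*-1}$. By (10), $n/(\ell^*-1)\le2+6\rho$, so $\beta_{\ell^*-1}\le a_{\lfloor2+6\rho\rfloor}$. Now apply Lemma 3.

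(b) By passing to subsequences, we may assume that $\rho\to\rho_0\in[0,\infty]$. The case $\rho_0=0$ follows from Theorem 7(b), and the case $\rho_0=\infty$ from (a).

Otherwise, fix $k\ge2$ and $\alpha\in(a_{k-1},a_k)$. The available values of $n/\ell$ start at $\max\{1,\rho\}$, and their spacing tends to zero on bounded sets. By (6), the active indices satisfy $n/\ell\to\max\{k,\rho_0\}$. For these indices, (9) gives

$$R_\ell'(\alpha)/n\to\tau_{\rho_0}(\alpha)-\sigma_{\max\{k,\rho_0\}}(\alpha).$$

The limit has the sign of $r_k(\alpha)-\rho_0$. This is immediate if $\rho_0\le k$, and both quantities are negative if $\rho_0>k$. By the definition of $A$, it is also the sign of $\alpha-A(\rho_0)$. Such $\alpha$ are dense in $[\frac13,\frac12]$, so Theorem 7(a) implies $\alpha^*\to A(\rho_0)$.

(c) Here $\rho_0<k+1$. At $\alpha=a_k$, the extreme active indices therefore satisfy $n/\ell_-\to k+1$ and $n/\ell_+\to\max\{k,\rho_0\}$. The computation in (b) gives $R'_{\ell_+}(a_k)<0<R'_{\ell_-}(a_k)$ for large $n$. Thus $a_k$ is a local minimum of $R$, and it equals $\alpha^*$. ■

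For fixed $m$, Watanabe and Roos (2015) proved that the hyperparameter $\frac12-\frac{\log2}{2\log n}$ is asymptotically minimax. Part (a) shows that their expression, with $n/m$ in place of $n$, describes the exact optimum uniformly in $m$.

We turn to the excess regret $\Delta=R(\alpha^*)-\log C_n^m$. For $n=o(m)$, Jääsaari et al. (2018, Theorem 7) matched the expansions of the two regrets down to an error term of order $n^3/m^2$. The next theorem identifies this term and covers the other regimes. Put $\kappa_m=\psi(m/2)-\psi(1/2)-\log m$. This increases from $\kappa_2=\log2$ to $\kappa_\infty=-\psi(1/2)-\log2=1.270\ldots$

**Theorem 10** *(a) If $n\ge3$ and $m\ge3n$, then $\Delta=\binom n3m^{-2}\bigl(1+O(n/m)\bigr)$.*

*(b) If $n\to\infty$ and $\rho\to\rho_0\in(0,\infty)$, then $0<\liminf\Delta/n\le\limsup\Delta/n<\infty$.*

*(c) If $\rho\ge2$, then*

$$\Delta=\frac{\kappa_m\log2}{2}\,\frac m{\log\rho}+O\Bigl(\frac m{\log^2\rho}\Bigr).$$

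*Consequently, for all $n\ge4$ and $m\ge2$, up to absolute constant factors,*

$$\Delta\asymp\begin{cases}m/\log(2n/m),& m\le n,\\ n^3/m^2,& m\ge n.\end{cases}$$

**Proof** We use the standard identity $n^nC_n^m=P_n$, where

$$P_i=i!\,[z^i]F(z)^m,\qquad F(z)=\sum_{k\ge0}\frac{k^kz^k}{k!}$$

(see Szpankowski and Weinberger, 2012). It follows by grouping sequences according to their counts. The $P_i$ are the tree polynomials of Knuth and Pittel (1989).

(a) By the exponential formula, $\log F(z)=\sum_{k\ge1}h_kz^k/k!$, where $h_k$ counts the connected self-maps of a $k$-element set. Thus $h_1=1$, $h_2=3$, $h_3=17$ and $0\le h_k\le k^k$. Put $v_i=P_{i+1}/(mP_i)$. Comparing coefficients in $(F^m)'=m(\log F)'F^m$ gives

$$v_i=1+\sum_{j=1}^i\binom ij\frac{h_{j+1}}{m^j\,v_{i-1}\cdots v_{i-j}}\ge1.$$

The $j$th summand is at most $e(j+1)(ei/m)^j$, and $ei/m\le e/3<1$ for $i\le n$. Hence $v_i=1+O(i/m)$. Substituting this back gives $v_i=1+3i/m+O(i^2/m^2)$. A second substitution gives

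$$v_i=1+\frac{3i}m\Bigl(1-\frac{3(i-1)}m\Bigr)+\frac{17}{m^2}\binom i2+O\Bigl(\frac{i^3}{m^3}\Bigr)=1+\frac{3i}m-\frac1{m^2}\binom i2+O\Bigl(\frac{i^3}{m^3}\Bigr).$$

Here $\alpha^*=1/3$, and a sequence of distinct symbols gives $e^{R(1/3)}=n^{-n}\prod_{i<n}(m+3i)$. Therefore

$$\Delta=\sum_{i=0}^{n-1}\log\frac{1+3i/m}{v_i}=\frac1{m^2}\binom n3+O\Bigl(\frac{n^4}{m^3}\Bigr).$$

(b) Let $\alpha=A(\rho_0)$, and choose $k\ge2$ with $a_{k-1}\le\alpha<a_k$. Then $\lambda=\phi_\alpha(k)$ is the maximum of $\phi_\alpha$. Since $\rho_0\le r_k(\alpha)<k$, the available values of $n/\ell$ come arbitrarily close to $k$. Also $\alpha^*\to\alpha$, so eventually $\phi_{\alpha^*}$ has its maximum in $[1,k]$. Hence $\max_\ell\phi_{\alpha^*}(n/\ell)\to\lambda$. By (6) and a Riemann sum,

$$\frac{R(\alpha^*)}n\to\lambda-1+\log\Bigl(1+\frac\alpha{\rho_0}\Bigr)+\frac\alpha{\rho_0}\log\Bigl(1+\frac{\rho_0}\alpha\Bigr). \tag{11}$$

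Since $C_n^m\ge1$, this proves the upper bound.

For all $j\ge0$ we have $j^j\le e^{\lambda j}(\alpha)_j$, strictly for large $j$. At $z=e^{-\lambda}\rho_0/(\rho_0+\alpha)$, it follows that

$$F(z)<(1-e^\lambda z)^{-\alpha}=(1+\rho_0/\alpha)^\alpha .$$

The bound $C_n^m\le n!\,n^{-n}z^{-n}F(z)^m$ now shows that $\limsup n^{-1}\log C_n^m$ is strictly less than the limit in (11).

(c) We have $R_m(\alpha^*)\le R(\alpha^*)\le R(\beta_{m-1})=R_m(\beta_{m-1})$. By the proof of Theorem 9(a), both $\alpha^*$ and $\beta_{m-1}$ have the expansion stated there. For $\frac13\le\alpha\le\frac12$ and balanced counts $n_j=\rho+O(1)$,

$$\begin{aligned}R_m'(\alpha)&=m\bigl[\psi(n+m\alpha)-\psi(m\alpha)\bigr]-\sum_j\bigl[\psi(n_j+\alpha)-\psi(\alpha)\bigr]\\&=-m\kappa_m+O\bigl(m(\tfrac12-\alpha)+m/\rho\bigr).\end{aligned}$$

Integrating, we obtain

$$R(\alpha^*)=R_m(1/2)+\frac{m\kappa_m\log2}{2\log\rho}+O\Bigl(\frac m{\log^2\rho}\Bigr).$$

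It suffices to show that $\log C_n^m=R_m(1/2)+O(m\rho^{-1/4})$.

Write $k^k=2^{-1/2}e^k(\frac12)_k(1+\varepsilon_k)$. Stirling's formula gives $\varepsilon_k=O(1/(k+1))$. Since $I(k)<k+\frac12$, the $\varepsilon_k$ decrease, and hence they are positive. With $C_0=2^{-m/2}e^nn^{-n}(m/2)_n$, formula (2) becomes

$$\operatorname{regret}(p_{B,1/2},x^n)=\log C_0+\sum_j\log(1+\varepsilon_{n_j}).$$

Thus $R_m(1/2)=\log C_0+O(m/\rho)$ and $C_n^m\ge C_0$.

Since $(\frac14)_k/(\frac12)_k\asymp(k+1)^{-1/4}$, there is a constant $K$ with $\varepsilon_k(\frac12)_k\le K(\frac14)_k$ for all $k\ge0$. Insert this in the definition of $C_n^m$, expand the product over symbols, and use the fact that (1) sums to one. This gives

$$\frac{C_n^m}{C_0}\le\sum_{r=0}^m\binom mrK^r\frac{(m/2-r/4)_n}{(m/2)_n}\le\bigl(1+K\rho^{-1/4}\bigr)^m.$$

The last step holds because the ratio of rising factorials is at most $\exp\bigl(-\frac r4\sum_{i<n}\frac1{m/2+i}\bigr)\le\rho^{-r/4}$. This proves (c).

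Parts (a) and (c) give the final assertion when $\rho$ is sufficiently small or sufficiently large. By compactness, part (b) covers all but finitely many of the remaining pairs. For those it suffices that $\Delta>0$. When $n\ge4$, a sequence with counts $n-1$ and $1$ is not balanced. Lemma 2 then gives

$$C_n^m=\sum_{x^n}p_{B,\alpha^*}(x^n)\,e^{\operatorname{regret}(p_{B,\alpha^*},x^n)}<e^{R(\alpha^*)}.\qquad ■$$

In particular, as $n\to\infty$, a Dirichlet mixture can come within $o(1)$ of the NML regret if and only if $\min\{m/\log n,\ n^{3/2}/m\}\to0$.

One might hope to reduce the gap by learning $\alpha$ through a hyperprior. Lemma 5 rules this out when $\alpha^*=1/3$. The next theorem, proved in Appendix A, shows how far that conclusion extends.

**Theorem 11** *Let $\theta_0=1/(2\pi^2-8)=0.0851\ldots$*

*(a) For every $\theta>\theta_0$ there is $n_0$ such that, whenever $n\ge n_0$ and $m\ge\theta\log^2n$, the point mass at $\alpha^*$ is the unique hyperprior minimizing $\max_{x^n}\operatorname{regret}(p_H,x^n)$.*

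*(b) For every $0<\theta<\theta_0$ and every sufficiently large $m$, there is $n>m$ with $m\ge\theta\log^2n$ for which a two-point hyperprior has worst-case regret less than $R(\alpha^*)$.*

### 3.2. Numerical examples

Table 1 compares the exact condition (7) with the earlier sufficient condition. The parity effect of Lemma 6 is visible already for small $n$.

| $n$ | 3 | 4 | 5 | 6 | 7 | 8 | 100 | 1000 |
|---|---|---|---|---|---|---|---|---|
| Jääsaari et al. (2018) | 14 | 14 | 16 | 18 | 20 | 23 | 252 | 2502 |
| Theorem 7 (exact) | 8 | 6 | 12 | 10 | 16 | 15 | 211 | 2137 |

Table 1: Least $m$ for which each result gives $\alpha^*=1/3$.

Table 2 lists the first plateaus, which are separated by short transitions. For example, if $m=n$, then for all large $n$ the optimum is exactly $a_2=(27\sqrt{1241}-473)/1330$.

| $k$ | $a_k$ | limiting range of $m/n$ |
|---|---|---|
| 1 | 0.3333 | above 2.139 |
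| 2 | 0.3595 | 0.973 to 2.054 |
| 3 | 0.3731 | 0.614 to 0.955 |
| 4 | 0.3819 | 0.444 to 0.608 |

Table 2: Heights and ranges of the first four plateaus, rounded.

## 4. Discussion

The hyperparameters $1/3$ and $1/2$ are the two ends of one staircase. Its $k$th plateau arises because symbols occurring $k$ and $k+1$ times contribute the same regret per occurrence. Inside a plateau, a rough knowledge of a large horizon is enough to choose the exactly optimal Dirichlet prior.

The results also measure the cost of using this family. When $m$ is proportional to $n$, the best Dirichlet mixture loses a constant amount per symbol relative to NML, and for large $n$ a hyperprior on $\alpha$ recovers none of this loss.

Our optimality statements concern Dirichlet priors and mixtures of symmetric Dirichlet priors under pointwise regret. We have not treated expected regret or models with context. It would also be useful to have an explicit value of $n_0$ in Theorem 11.

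## Appendix A. Optimality among hyperpriors

The proof of Theorem 11 compares the curvature of the functions $R_\ell$ with the difference between consecutive slopes. We begin with estimates that hold uniformly for $\frac14\le\alpha\le1$. The letter $K$ denotes a sufficiently large absolute constant.

For $j=2,3$, both $\sum_{i<n}(\alpha+i/m)^{-j}$ and $\sum_{i<n}(\alpha+\lfloor i/\ell\rfloor)^{-j}$ are at most $m\sum_{k\ge0}(\alpha+k)^{-j}$. Hence (4) gives

$$|R_\ell''|\le Km,\qquad |R_\ell'''|\le Km. \tag{12}$$

With $y=1+\rho/\alpha$, we have $\int_0^n(\alpha+u/m)^{-2}du=n/(\alpha^2y)$. Comparing sums with this integral gives

$$\ell\sum_{k=0}^{\lfloor n/\ell\rfloor-1}\frac1{(\alpha+k)^2}-\frac{1+n/y}{\alpha^2}\ \le\ R_\ell''(\alpha)\ \le\ m\sum_{k=0}^\infty\frac1{(\alpha+k)^2}-\frac n{\alpha^2y}. \tag{13}$$

Next, $S(x)=x\sigma_x(\alpha)$ is the linear interpolant of $\psi(k+\alpha)-\psi(\alpha)$, so

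$$S(x)=\log x-\psi(\alpha)+O(1/x),\qquad x\ge1. \tag{14}$$

The continuous function $v\mapsto vS(n/v)$ has piecewise derivative $S(x)-x/(\alpha+\lfloor x\rfloor)=\log x+O(1)$, where $x=n/v$. Integrating over $[\ell-1,\ell]$ gives

$$0<R'_{\ell-1}-R'_\ell=\log(n/\ell)+O(1),\qquad 2\le\ell\le L. \tag{15}$$

The constant $\theta_0$ enters through the identity

$$\sum_{k\ge0}(k+\tfrac12)^{-2}-2=\frac{\pi^2}2-2=\frac1{4\theta_0}.$$

**Proof of Theorem 11(a)** Suppose the claim fails along a sequence with $n\to\infty$ and $m\ge\theta\log^2n$. By Lemmas 5 and 6, we may assume $m<3n$. Passing to a subsequence, we may also assume $\rho\to\rho_0\in[\frac13,\infty]$.

Write $\ell=\ell^*$ and $D=\log n+K$, so that $D$ bounds the difference in (15). We claim that there is $\delta>0$ such that, for all large $n$,

$$R_j''(\alpha^*)\ge\tfrac14D^2+2\delta m,\qquad j\in\{\ell-1,\ell\}. \tag{16}$$

If $\rho_0<\infty$, then $y$ stays in a compact subset of $(1,\infty)$. Keeping only the term $k=0$ in the lower bound (13) and using (10), we get

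$$(\alpha^*)^2R_j''(\alpha^*)\ge(\chi(y)-1)\,n/y-2 .$$

This is at least a positive constant times $m$, while $D^2=o(m)$. So (16) holds.

If $\rho_0=\infty$, then $\alpha^*\to\frac12$. Since $R'_\ell(\alpha^*)\le0$, equations (9), (10) and (14) give

$$m\log\rho\le\ell S(n/\ell)\le\ell\,(\log\rho+O(1)).$$

Thus $\ell/m\to1$. Also $n/j\ge\rho\to\infty$ and $n/(\alpha^2y)\le m/\alpha$. Hence (13) gives $R_j''(\alpha^*)\ge(1-o(1))\,m/(4\theta_0)$. Since $D^2\le(1+o(1))\,m/\theta$ and $\theta>\theta_0$, (16) holds in this case too.

By (12) and (16), there is a fixed $\eta\in(0,\frac1{12})$ such that both second derivatives are at least $\frac14D^2+\delta m$ throughout $J=[\alpha^*-\eta,\alpha^*+\eta]$. Choose $w\in[0,1)$ with $wR'_{\ell-1}(\alpha^*)+(1-w)R'_\ell(\alpha^*)=0$, and put

$$\Phi(\alpha)=w\,e^{R_{\ell-1}(\alpha^*)-R_{\ell-1}(\alpha)}+(1-w)\,e^{R_\ell(\alpha^*)-R_\ell(\alpha)}.$$

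Then $\Phi(\alpha^*)=1$ and $\Phi'(\alpha^*)=0$. Let $u=u(\alpha)\in[0,1]$ be the first summand divided by $\Phi$. On $J$,

$$(\log\Phi)''=-uR''_{\ell-1}-(1-u)R''_\ell+u(1-u)(R'_{\ell-1}-R'_\ell)^2\le-\delta m .$$

Hence $\Phi<1$ on $J\setminus\{\alpha^*\}$.

Both slopes at $\alpha^*$ have absolute value at most $D=o(m)$. For large $n$, both are therefore negative at the left end of $J$ and positive at its right end. By the Levin–Reeds theorem, $\gamma_{\ell-1}$ and $\gamma_\ell$ lie in $J$. So $\Phi$ increases to the left of $J$ and decreases to its right. Thus $\Phi(\alpha)<1$ for every $\alpha\ne\alpha^*$.

The index $\ell$ is active at $\alpha^*$, and so is $\ell-1$ if $w>0$. Consequently $\int\Phi\,dH$ is a weighted average of ratios $p_H(x^n)/p_{B,\alpha^*}(x^n)$ over worst-case sequences for $p_{B,\alpha^*}$. Unless $H$ is the point mass at $\alpha^*$, this average is less than one. One of these sequences then has regret greater than $R(\alpha^*)$ under $p_H$. This contradicts the assumed failure. ■

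**Proof of Theorem 11(b)** Fix numbers $\theta_0^{-1/2}<u_1<u<u_2<\theta^{-1/2}$. Implied constants in this proof may depend on them. For large $m$, let $n$ range over the integers for which $\Lambda=\log(n/m)$ lies in $[u_1\sqrt m,u_2\sqrt m]$. All these $n$ satisfy $n>m$ and $m\ge\theta\log^2n$.

Put $j=\lfloor\kappa_\infty\sqrt m/u\rfloor$ and $\ell=m-j$. Let $V(n)$ be the value of $R'_\ell(\alpha^*(n,m))$ at sample size $n$. Theorem 9(a) gives $\alpha^*=\frac12+O(m^{-1/2})$. By (9) and (14),

$$V(n)=j\Lambda-m\bigl[\log\alpha^*-\psi(\alpha^*)\bigr]+O(\sqrt m)=\kappa_\infty m\Bigl(\frac\Lambda{u\sqrt m}-1\Bigr)+O(\sqrt m).$$

Thus $V(n)+\Lambda/2$ is negative at the lower end of the range and positive at the upper end.

When $n$ increases by one, $\alpha^*$ changes by $O(\Lambda^{-2})=O(1/m)$, again by Theorem 9(a). The sum (4) also gains one bounded term. By (12), it follows that $V(n+1)-V(n)=O(1)$. We can therefore choose $n$ in the range with $R'_\ell(\alpha^*)=-\Lambda/2+O(1)$. By (15), we then have $R'_{\ell-1}(\alpha^*)=\Lambda/2+O(1)$.

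For every index $i$, the ordering (5) and the upper bound in (13) now give, uniformly in $i$,

$$R_i'(\alpha^*)^2\ge(1-o(1))\frac{u_1^2m}4,\qquad R_i''(\alpha^*)\le(1+o(1))\frac m{4\theta_0}.$$

Since $u_1^2>1/\theta_0$, each function $e^{-R_i}$ has a positive second derivative at $\alpha^*$ when $m$ is large.

Let $H$ give mass $\frac12$ to each of $\alpha^*-h$ and $\alpha^*+h$. For small $h>0$, every balanced sequence has larger probability under $p_H$ than under $p_{B,\alpha^*}$, so its regret is below $R(\alpha^*)$. By Lemma 2, each of the finitely many other sequences has regret below $R(\alpha^*)$ at $h=0$. By continuity, this remains true for small $h$. ■
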